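\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}

\title{The Price of Causality in Optimal-Transport Attention:\\
Minimax Regret and an Optimal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimal-transport (OT) attention balances the mass that keys receive, and even under a causal mask its optimal plan depends on future queries.
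We determine how well this plan can be approximated without seeing them.
For a Kullback--Leibler column penalty of strength $\gamma$, we give an explicit causal operator whose excess transport cost is at most $\gamma-\log(1+\gamma)$ nats per token, for all scores and on all prefixes at once.
No causal operator achieves a smaller constant, and we find the exact second-order term in the context length and the score bound.
Operators that treat rows separately, such as softmax with any fixed positional bias, lose $(\gamma-o(1))\log n$ per token in the worst case.
Our operator is computed by a contraction whose rate does not depend on the length.
For an arbitrary convex column penalty we give a variational formula for the minimax value, show that one stored number per key suffices to attain it, and characterize the penalties for which it is finite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

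Sinkhorn attention replaces the softmax matrix by an entropic transport plan between queries and keys~\cite{sander}.
The construction does not carry over to language models.
With a triangular support, exact balance forces the identity matrix.
A penalized column marginal gives a nontrivial plan $P^*$, but its early rows depend on later queries, so it cannot be used for next-token prediction.

Lian~\cite{lian} proposes to balance each row against the mass $M_{tj}$ that key $j$ has collected up to time $t$.
The resulting operator is causal, and \cite{lian} computes its positional prior for constant and i.i.d.\ scores.
As that paper observes, the operator is not the solution of one transport problem.
This leaves open what remains of optimal transport once attention is made causal.
How close can a causal operator come to $P^*$? Which operator comes closest? Would more of the history than the prefix masses help?

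We answer these questions in the worst case over the scores.
The \emph{regret} of an attention matrix is its transport objective minus that of $P^*$.
The \emph{price of causality} is the smallest regret per token that a causal operator can guarantee.
For the usual penalty $\gamma\KL$, with damping $\rho=\gamma/(1+\gamma)$, length $n$ and scores bounded by $B$, we prove that the price is
\[
  \gamma-\log(1+\gamma)-\frac{2\pi^2\gamma\rho+o(1)}{\ell^2},
  \qquad \ell=\min\{\log n,\ 2(1-\rho)B\}\to\infty .
\]
The leading constant is attained at every length by the rule
\[
  M_{tj}=\Bigl(\sum_{i=j}^{t}\lambda_iK_{ij}\Bigr)^{1-\rho},
  \qquad P_{tj}=M_{tj}-M_{t-1,j},
\]
where $K$ is the exponentiated score matrix and $\lambda_t$ makes row $t$ sum to one.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{An optimal operator.} The rule above has regret at most $\gamma-\log(1+\gamma)$ per token for all scores. It gives each key at most $1+\gamma$ times its mass in $P^*$ (Theorem~\ref{thm:upper}). A parallel iteration on $n$ numbers computes it at rate $\rho^k$ (Proposition~\ref{prop:iters}).
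  \item \textbf{The minimax value.} We prove matching bounds to second order, against operators that may use the whole history, the final length and randomness (Theorem~\ref{thm:minimax}). The leading constant is also the minimax divergence from $P^*$ (Corollary~\ref{cor:distance}).
  \item \textbf{Earlier operators.} For bounded scores, the operator of~\cite{lian} meets the same leading bound up to a vanishing term (Proposition~\ref{prop:fp}). No fixed positional bias, temperature or row-wise normalizer gives bounded regret per token over all scores (Proposition~\ref{prop:local}).
  \item \textbf{All convex penalties.} The price is the value of a variational problem in one function of one variable, and an operator that remembers only prefix masses attains it (Theorem~\ref{thm:general}). It is finite if and only if the derivative of the penalty has bounded increments under doubling (Theorem~\ref{thm:finite}).
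\end{enumerate}

\paragraph{Scope.}
The results concern one attention head, viewed as a map from score matrices to attention matrices.
Regret is measured in the transport objective. We make no claim about language-model loss and report no experiments.

\section{Background: transport plans and regret under a causal mask}
\label{sec:background}

\paragraph{Kernels and plans.}
A \emph{kernel} is an array $K_{tj}=e^{S_{tj}}\ge0$, $1\le j\le t\le n$, with a positive entry in every row. The temperature is absorbed into the scores $S$.
The scores are \emph{bounded by $B$} if $|S_{tj}|\le B$. The value $B=\infty$ allows every kernel, including those with masked entries $K_{tj}=0$.
A \emph{plan} is a lower-triangular row-stochastic matrix $P$ that vanishes wherever $K$ does.
Its prefix masses are $M_{tj}=\sum_{i=j}^tP_{ij}$, with $M_{j-1,j}=0$, and its column masses are $M_j=M_{nj}$.
For nonnegative arrays of equal total mass, $\KL(X\|Y)=\sum X\log(X/Y)$.

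\paragraph{The transport objective.}
A \emph{column penalty} is a continuous convex function $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=0$.
Entropic OT with hard rows and relaxed columns~\cite{chizat} minimizes
\begin{equation}
  F(P)=\sum_{j\le t\le n}P_{tj}\log\frac{P_{tj}}{K_{tj}}+\sum_{j\le n}\phi(M_j)
  \label{eq:objective}
\end{equation}
over plans. The minimizer $P^*$ is unique, and we write $M^*$ for its column masses.
The regret of a plan is $\Reg(P)=F(P)-F(P^*)$.
It is unchanged if we rescale a row of $K$ or add an affine function to $\phi$.

\paragraph{The KL penalty.}
The standard choice is $\phi(u)=\gamma u\log u$ with $\gamma>0$, for which the penalty is $\gamma\KL(M\|\mathbf 1)$. Put
\[
  q=1+\gamma,\qquad \rho=\gamma/q,\qquad c_\gamma=\gamma-\log(1+\gamma).
\]
Since $u\log u$ has slope $-\infty$ at zero, $P^*$ is positive on the support of $K$. The first-order conditions there read
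\begin{equation}
  P^*_{tj}=\lambda^*_tK_{tj}(M^*_j)^{-\gamma},
  \qquad\text{so that}\qquad (M_j^*)^q=\sum_t\lambda_t^*K_{tj}.
  \label{eq:offline}
\end{equation}
This is the masked plan of unbalanced Sinkhorn with damping $\rho$. Substituting it into~\eqref{eq:objective} gives
\begin{equation}
  \Reg(P)=\KL(P\|P^*)+\gamma\KL(M\|M^*).
  \label{eq:regkl}
\end{equation}
Regret therefore controls both the attention weights and the column balance.

\paragraph{Causal operators.}
As in~\cite{lian}, an operator $K\mapsto P$ is \emph{prefix-consistent} when the first $t$ rows of $K$ determine row $t$ of $P$. The price of causality is
\[
  \cR_\phi(n,B)=\inf_{\text{prefix-consistent}}\ \sup_{|S|\le B}\ \frac1n\Reg(P),
\]
and we drop the subscript for the KL penalty.
The operator may depend on $n$ and $B$.
Randomization cannot lower the worst-case expected regret, because the mean of a randomized operator is prefix-consistent and $F$ is convex.
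The operator of~\cite{lian} is the row-by-row solution of
\begin{equation}
  P_{tj}M_{tj}^{\gamma}=\lambda_tK_{tj},\qquad\sum_jP_{tj}=1 .
  \tag{FP}\label{eq:fp}
\end{equation}

\section{The price of causality for the KL penalty}
\label{sec:kl}

We introduce a family of operators whose regret splits over the keys (Section~\ref{sec:profiles}) and find the minimax value (Section~\ref{sec:minimax}).
We then compare with existing operators (Section~\ref{sec:compare}) and give a parallel algorithm (Section~\ref{sec:iters}).
Appendix~\ref{app:kl} contains the proofs.
Lemma~\ref{lem:profile} holds for every column penalty; the rest of the section uses the KL penalty.

\subsection{Integrated operators}
\label{sec:profiles}

A \emph{profile} is a function $W(u)=\int_0^uw$, where $w>0$ almost everywhere and both $w$ and $\log w$ are locally integrable on $[0,\infty)$.
Its \emph{integrated operator} chooses row $t$ so that
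\begin{equation}
  W(M_{tj})-W(M_{t-1,j})=\lambda_tK_{tj}\quad(j\le t),\qquad\sum_jP_{tj}=1 .
  \tag{I}\label{eq:int}
\end{equation}
One can think of the row as being poured in continuously, with a key that currently holds mass $u$ discounted by the factor $w(u)$. Define $\Psi(0)=0$ and
\begin{equation}
  \Psi(z)=\sup_{x\ge0}\Bigl\{x\log\frac zx-\phi(x)\Bigr\},\qquad
  R_W(u)=\phi(u)-\int_0^u\log w+\Psi\bigl(W(u)\bigr).
  \label{eq:RW}
\end{equation}

\begin{restatable}{lemma}{profilelemma}
\label{lem:profile}
For every profile and kernel, \eqref{eq:int} has a unique solution, which is prefix-consistent. For every column penalty it satisfies $\Reg(P)\le\sum_jR_W(M_j)$.
\end{restatable}

The scores enter this bound only through the final masses.
For the KL penalty we take $W(u)=u^q$ and call the result the \emph{power operator}. It is the rule displayed in Section~\ref{sec:intro}.
Up to a rescaling of $\lambda$, it turns the upper bound on column masses in~\cite[Lemma~3]{lian} into an identity.

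\begin{restatable}[Regret of the power operator]{theorem}{upperthm}
\label{thm:upper}
For every length $n$ and every kernel, the power operator satisfies
\[
  \Reg(P)+q\KL(M^*\|M)\le c_\gamma n,
  \qquad M_j\le qM_j^*\quad\text{for all }j .
\]
\end{restatable}

The operator does not use $n$, so the theorem compares each prefix of one output with the optimal plan for that prefix.
At the values $\rho=0.25$ and $\rho=0.5$ trained in~\cite{lian}, $c_\gamma$ is about $0.046$ and $0.307$.
By~\eqref{eq:regkl} and Pinsker's inequality, the mean total variation distance between the rows of $P$ and $P^*$ is then below $0.16$ and $0.40$, whatever the scores and the length.

\subsection{The minimax value}
\label{sec:minimax}

\begin{restatable}[Price of causality to second order]{theorem}{minimaxthm}
\label{thm:minimax}
Fix $\gamma>0$ and let $\ell=\min\{\log n,\,2B/q\}$. As $\ell\to\infty$, uniformly in $n$ and $B\in(0,\infty]$,
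\[
  \cR(n,B)=\gamma-\log(1+\gamma)-\frac{2\pi^2\gamma\rho+o(1)}{\ell^2}.
\]
\end{restatable}

In particular the constant of Theorem~\ref{thm:upper} cannot be lowered, even with bounded scores, unless the replacement depends on $n$ or $B$.
In the hard inputs, queries are interested in a set of keys that shrinks in a random order.
The optimal plan spares the keys that will be needed longest, and a causal operator cannot tell which these are.
The quantity $\ell$ is the logarithmic width of the range of column masses available to the adversary.
The factor $\pi^2/\ell^2$ is the first Dirichlet eigenvalue of an interval of that width.

Dropping the column term from~\eqref{eq:regkl} does not change the leading constant.

\begin{restatable}[Closest causal approximation of the Sinkhorn plan]{corollary}{distancecor}
\label{cor:distance}
As $n\to\infty$,
\[
  \inf_{\text{prefix-consistent}}\ \sup_K\ \frac1n\KL(P\|P^*)=c_\gamma-\Theta(\log^{-2}n).
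\]
\end{restatable}

\subsection{The fixed-point operator and row-local operators}
\label{sec:compare}

Equation~\eqref{eq:fp} evaluates the discount at the end of each increment, whereas~\eqref{eq:int} averages it over the increment.
The difference is harmless when all attention weights are small, which is what the dilution theorem of~\cite{lian} provides.

\begin{restatable}{proposition}{fpprop}
\label{prop:fp}
The solution of~\eqref{eq:fp} has $\Reg(P)\le\gamma n$ for every kernel. With scores bounded by $B$,
\[
  \frac1n\Reg(P)\le c_\gamma+\frac q\rho\Bigl(\frac{e^{2B}}n\Bigr)^{1-\rho}.
\]
\end{restatable}

By Theorem~\ref{thm:minimax}, this operator is minimax optimal to leading order when $B\to\infty$ and $e^{2B}=o(n)$.
It is not optimal over all kernels. At $\rho=\frac12$ its regret can exceed $0.376$ per token (Remark~\ref{rem:gap}).

Call an operator \emph{row-local} if row $t$ of $P$ depends only on $t$, $n$ and row $t$ of $K$.
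This covers softmax with any fixed positional bias, length-dependent temperatures and sparse normalizers.

\begin{restatable}{proposition}{localprop}
\label{prop:local}
Softmax has $\Reg(P)\le\gamma n\log n$ for every kernel. Every row-local operator has $\Reg(P)\ge\gamma n\log n-O(n\log\log n)$ for some kernel, with an implied constant that depends only on $\gamma$.
\end{restatable}

In the worst case, then, a positional prior recovers none of the leading-order benefit of column balancing.

\subsection{Finite iterations}
\label{sec:iters}

In decoding, \eqref{eq:int} is one monotone scalar equation per token.
For training, all rows can be solved together. Given $\lambda\in(0,\infty)^n$, let
\[
  Z_{tj}=\sum_{i=j}^t\lambda_iK_{ij},\qquad
  X_{tj}=Z_{tj}^{1-\rho}-Z_{t-1,j}^{1-\rho},\qquad s_t=\sum_jX_{tj}.
\]
Start from the softmax normalizers $\lambda^{(0)}_t=1/\sum_jK_{tj}$, and set
\begin{equation}
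  P^{(k)}_{tj}=\frac{X_{tj}(\lambda^{(k)})}{s_t(\lambda^{(k)})},\qquad
  \lambda^{(k+1)}_t=\frac{\lambda^{(k)}_t}{s_t(\lambda^{(k)})}.
  \label{eq:iter}
\end{equation}

\begin{restatable}{proposition}{iterprop}
\label{prop:iters}
Each $P^{(k)}$ is a prefix-consistent plan. If $P$ is the output of the power operator and the scores are bounded by $B\le\infty$, then on the support of $K$
\[
  \bigl|\log(P^{(k)}_{tj}/P_{tj})\bigr|\le2\gamma\rho^k\bigl(\log q+\min\{4B,\log n\}\bigr).
\]
\end{restatable}

A pass consists of cumulative sums down the columns and sums along the rows, and only $\lambda$ is carried to the next pass.
For a fixed accuracy, the number of passes is independent of $n$ under bounded scores and is $O(\log\log n)$ in general.

\section{General column penalties}
\label{sec:general}

The KL penalty is one of many relaxations of the column marginal, and a causal operator could use far more of the past than the prefix masses.
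We now solve the minimax problem for every column penalty. Appendix~\ref{app:general} contains the proofs.

\subsection{Prefix masses suffice}

There are $n$ keys, and their masses sum to $n$.
By Lemma~\ref{lem:profile}, an affine bound $R_W(u)\le\alpha+\beta u$ gives regret at most $\alpha+\beta$ per token. Let
\[
  \Pi(\phi)=\inf\bigl\{\alpha+\beta:\ \text{some profile $W$ has }R_W(u)\le\alpha+\beta u\text{ for all }u\ge0\bigr\},
\]
with $\inf\emptyset=\infty$.

\begin{restatable}[Price of causality for every convex penalty]{theorem}{generalthm}
\label{thm:general}
For every column penalty,
\[
  \lim_{n\to\infty}\cR_\phi(n,\infty)=\sup_n\cR_\phi(n,\infty)=\Pi(\phi).
\]
If $\Pi(\phi)<\infty$, the infimum is attained, and a single integrated operator has $\Reg(P)\le\Pi(\phi)\,n$ for every length and every kernel.
\end{restatable}

Knowing the final length and all earlier scores is therefore asymptotically worth no more than knowing one number per key.

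\subsection{Which penalties have a finite price}

Write $\phi'$ for the right derivative.

\begin{restatable}[Finiteness criterion]{theorem}{finitethm}
\label{thm:finite}
$\Pi(\phi)<\infty$ if and only if $\ \sup_{u\ge1}\bigl(\phi'(2u)-\phi'(u)\bigr)<\infty$.
\end{restatable}

The total variation and squared Hellinger penalties have a finite price.
The $\chi^2$ penalty, the powers $u^p$ with $p>1$, and every other penalty with $\phi(u)/(u\log u)\to\infty$ have an infinite one.
The KL penalty has the fastest order of growth that causal attention can follow at a bounded cost per token.

\section{Related work}
\label{sec:related}

\paragraph{Transport-based attention under a mask.}
Sinkformers~\cite{sander} use the balanced plan in bidirectional models.
The closest work to ours is~\cite{lian}, from which we take prefix consistency, equation~\eqref{eq:fp} and the observation that $M_{tj}^{q}$ tracks $\sum_i\lambda_iK_{ij}$.
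That paper credits prefix masses to Foss (2026) and reports that Tran et al.\ (2026) pose the causal column marginal as an open problem.
It does not compare its operator with $P^*$, and it lists the absence of a length-uniform iteration bound as a limitation.
Proposition~\ref{prop:iters} gives such a bound for our operator.
Its proof uses the Thompson metric, as does the analysis of unbalanced scaling in~\cite{chizat}.
Forde~\cite{forde} also makes Sinkhorn sweeps causal through prefix reductions.
Sun et al.~\cite{sun} bound the non-causal advice needed to reproduce expert-choice routing exactly; we allow no advice and measure the loss.

\paragraph{Online allocation.}
Our proofs build on two ideas from online matching: prices that depend on the current load~\cite{msvv}, and nested requests in a random order~\cite{kvv}.
Devanur and Jain~\cite{devanur} combine them to characterize the optimal competitive ratio for concave returns.
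Theorem~\ref{thm:general} is in the same spirit, for additive regret with entropic costs on the entries.
Borst and Kashaev~\cite{borst} give a matching lower bound for fractional load balancing with a quadratic objective.
Banerjee, Deo-Campo Vuong and Kleinberg~\cite{banerjee1,banerjee2} prove that water-filling is minimax optimal, also for regret, over a large class of symmetric objectives of the load vector.
The objective~\eqref{eq:objective} lies outside this class, since it depends on the individual entries through both the scores and the entropy.
Entropy-regularized matching is treated offline in~\cite{agrawal} and online in~\cite{balseiro}, whose framework gives sublinear regret for stochastic arrivals and competitive ratios for adversarial ones.
Mirror Sinkhorn~\cite{ballu} is online in another sense: it may revise the whole plan in every round.

\paragraph{Finite sections of classical inequalities.}
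De Bruijn~\cite{debruijn} showed that the best constant in Carleman's inequality with $n$ terms is $e-2\pi^2e/\log^2n+O(\log^{-3}n)$.
That result suggested the form of the second term in Theorem~\ref{thm:minimax} and the use of a trigonometric solution of a Riccati equation in its proof.

\section{Discussion and conclusion}
\label{sec:discussion}

Causal attention can follow the unbalanced Sinkhorn plan at a worst-case cost of $\gamma-\log(1+\gamma)$ nats per token, and at no smaller constant cost.
This is about $\gamma^2/2$ for weak balancing and diverges as $\rho\to1$.
Prefix masses, introduced to prevent leakage, turn out to carry all the information that a minimax operator needs, for every convex penalty.

\paragraph{Theoretical limitations.}
We do not determine $\cR(n,B)$ for a fixed small $B$, and the second-order expansion need not be accurate at practical lengths.
The lower bounds place no restriction on the rank of the score matrix, and the operator sees scores rather than query and key vectors.
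Apart from Theorem~\ref{thm:minimax}, they use masked entries.
Minimax optimality does not say which operator is best on a given distribution of scores.
In particular, it is compatible with the finding in~\cite{lian} that an explicit distance bias gives lower validation loss.

\appendix

\section{Notation}
\label{app:notation}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Defined in \\
\midrule
$K$, $B$ & kernel and score bound & Sec.~\ref{sec:background} \\
$M_{tj}$, $M_j$ & prefix mass and final mass of key $j$ & Sec.~\ref{sec:background} \\
$\phi$, $F$, $\Reg$ & column penalty, objective and regret & Eq.~\eqref{eq:objective} \\
$P^*$, $M^*$ & optimal plan and its column masses & Sec.~\ref{sec:background} \\
$q$, $\rho$, $c_\gamma$ & $1+\gamma$, \ $\gamma/q$, \ $\gamma-\log q$ & Sec.~\ref{sec:background} \\
$\cR_\phi(n,B)$ & minimax regret per token & Sec.~\ref{sec:background} \\
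$W$, $w$ & profile and its derivative & Sec.~\ref{sec:profiles} \\
$\Psi$, $R_W$ & dual cost and regret bound of one key & Eq.~\eqref{eq:RW} \\
$\ell$ & $\min\{\log n,2B/q\}$ & Thm.~\ref{thm:minimax} \\
$\Pi(\phi)$ & value of the variational problem & Sec.~\ref{sec:general} \\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:kl}}
\label{app:kl}

\paragraph{Structure.}
The upper bounds on regret for~\eqref{eq:int} and~\eqref{eq:fp} use the operator's own row normalizers as a dual certificate.
The upper bound of Theorem~\ref{thm:minimax} perturbs the power profile slowly.
Its lower bound compares every causal operator with an explicit plan on a random nested kernel.
Keys whose column of $K$ is zero are omitted from ratios.

\paragraph{Elementary facts.}
The function $\Psi$ is nonnegative and nondecreasing. It is finite because $\phi$ has an affine minorant.
The map $y\mapsto\Psi(e^y)$ is convex, as a supremum of affine functions, and hence continuous.
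We also use four facts.
\begin{itemize}
  \item[(J)] \emph{Jensen.} For $0\le u<u'$,
  \[
    \int_u^{u'}\log w\le(u'-u)\log\frac{W(u')-W(u)}{u'-u}.
  \]
  Applying this on $[0,u]$ and taking $x=u$ in~\eqref{eq:RW} shows that $R_W\ge0$.
  \item[(D)] \emph{Duality.} Let $\lambda>0$ and $Z_j=\sum_t\lambda_tK_{tj}$. For a plan $Q$ with column masses $N$, the log-sum inequality in each column gives
  \[
    F(Q)\ge\sum_t\log\lambda_t+\sum_j\Bigl(N_j\log\frac{N_j}{Z_j}+\phi(N_j)\Bigr)
    \ge\sum_t\log\lambda_t-\sum_j\Psi(Z_j).
  \]
  The log-sum inequality is tight when each column of $Q$ is proportional to $(\lambda_tK_{tj})_t$. So the right side is the Lagrange dual for the row constraints, with multipliers $\log\lambda_t$, and it is concave in them.
  Some plan is positive on the whole support of $K$, so the dual attains the value $F(P^*)$~\cite[Thm.~28.2]{rockafellar}.
  \item[(A)] \emph{Averaging.} For bounded $g$, let $\cA g(y)=\int_0^\infty g(y-s)e^{-s}ds$. Then $u^{-1}\int_0^ug(\log s)\,ds=\cA g(\log u)$. If $g$ is also Lipschitz, integration by parts gives $g-\cA g=\cA g'$.
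  \item[(S)] \emph{Symmetry.} Rank $m$ keys by a uniformly random permutation. Suppose that successive rows have entry $1$ on the keys of rank at most $k_1\ge k_2\ge\cdots$ and a common entry $\zeta<1$ elsewhere, and that earlier rows are independent of the ranking.
  Given everything up to the $i$th of these rows, the ranks of its $k_i$ marked keys are a uniform arrangement of $1,\dots,k_i$.
  If $\zeta=0$, any prefix-consistent operator therefore gives each of these ranks expected mass $1/k_i$ in that row.
\end{itemize}

\subsection{Integrated operators}

\profilelemma*
\begin{proof}
Given the earlier rows, $P_{tj}=W^{-1}(W(M_{t-1,j})+\lambda_tK_{tj})-M_{t-1,j}$.
On the interval of $\lambda_t\ge0$ where all these are defined, their sum is continuous and increases strictly from $0$ to $\infty$.
This gives existence, uniqueness and prefix consistency.

If $K_{tj}>0$, then (J) on $[M_{t-1,j},M_{tj}]$ gives
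\[
  P_{tj}\log\frac{P_{tj}}{K_{tj}}\le P_{tj}\log\lambda_t-\int_{M_{t-1,j}}^{M_{tj}}\log w .
\]
Summing over all entries,
\begin{equation}
  F(P)\le\sum_t\log\lambda_t+\sum_j\Bigl(\phi(M_j)-\int_0^{M_j}\log w\Bigr).
  \label{eq:primal}
\end{equation}
Equation~\eqref{eq:int} telescopes to $Z_j=W(M_j)$. Subtract (D) with $Q=P^*$.
\end{proof}

\upperthm*
\begin{proof}
For $w(u)=qu^\gamma$ we have $\phi(u)-\int_0^u\log w=c_\gamma u$, so~\eqref{eq:primal} reads $F(P)\le\sum_t\log\lambda_t+c_\gamma n$.
Since $Z_j=M_j^q$, the first inequality of (D) reads $F(P^*)\ge\sum_t\log\lambda_t+q\KL(M^*\|M)$.
This proves the first claim.

Let $\theta=\max_jM_j/M^*_j$. By the mean value theorem, $\lambda_tK_{tj}\le qM_j^\gamma P_{tj}\le q\theta^\gamma(M_j^*)^\gamma P_{tj}$.
Divide by $(M_j^*)^\gamma$ and sum over $j$. By~\eqref{eq:offline}, this gives $\lambda_t\le q\theta^\gamma\lambda_t^*$. Hence
\[
  M_j^q=\sum_t\lambda_tK_{tj}\le q\theta^\gamma(M_j^*)^q .
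\]
So $\theta^q\le q\theta^\gamma$, that is, $\theta\le q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

\minimaxthm*

Fix $\delta\in(0,\frac14)$ and let $\ell$ be large.
The constants $c,C>0$ and all implied constants depend only on $\gamma$ and $\delta$. We prove
\begin{equation}
  c_\gamma-\frac{2\pi^2\gamma\rho+o(1)}{(1-2\delta)^2\ell^2}
  \ \le\ \cR(n,B)\ \le\
  c_\gamma-\frac{2\pi^2\gamma\rho+o(1)}{(1+4\delta)^2\ell^2}.
  \label{eq:twosided}
\end{equation}
The theorem follows by letting $\delta\to0$.

\begin{proof}[Proof of the upper bound]
\emph{The profile.} Put $\omega=\pi/((1+4\delta)\ell)$ and
\[
  h(y)=2\rho\omega\cot\bigl(\omega(y+2\delta\ell)\bigr)\qquad\text{on }I=[-\delta\ell,(1+\delta)\ell].
\]
Extend $h$ continuously by constants on both sides.
The argument of the cotangent stays away from $0$ and $\pi$.
So $h=O(\ell^{-1})$ and $h'=O(\ell^{-2})$ everywhere, and $h''=O(\ell^{-3})$ on $I$.
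Since $q\rho=\gamma$,
\begin{equation}
  \tfrac12qh^2+\gamma h'=-2\gamma\rho\omega^2\qquad\text{on }I .
  \label{eq:riccati}
\end{equation}
Let $W(u)=(eu)^qe^{qh(\log u)}$. Its derivative is $w(u)=qW(u)(1+h'(\log u))/u$.
Thus $W$ is a profile, with $W(u)\ge cu^q$ and $w(u)\le Cu^\gamma$.

For the KL penalty, $\Psi(z)=qz^{1/q}/e$. By (A), with all functions evaluated at $y=\log u$,
\begin{align*}
  \frac{R_W(u)}u&=c_\gamma+q\bigl(e^h-1-\cA h\bigr)-\cA\log(1+h')\\
  &=c_\gamma+\tfrac12qh^2+\gamma\cA h'+O(\ell^{-3}).
\end{align*}
This is $c_\gamma+O(\ell^{-2})$ for all $y$.
On $I'=[-\delta\ell/2,(1+\delta)\ell]$ we have $\cA h'=h'+O(\ell^{-3})$, so there it equals $c_\gamma-2\gamma\rho\omega^2+O(\ell^{-3})$ by~\eqref{eq:riccati}.
By Lemma~\ref{lem:profile}, it remains to show that the keys with $\log M_j\notin I'$ have total mass $o(n)$.

\emph{The exceptional keys.} Those below $I'$ have total mass at most $ne^{-\delta\ell/2}$.
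If $\ell=\log n$, there are none above $I'$. Suppose that $\ell=2B/q$.
Since $\sum_jM_{tj}=t$, at least $t/2$ of the keys $j\le t$ have $M_{tj}\le2$.
For each of them, \eqref{eq:int} gives $\lambda_te^{-B}\le CP_{tj}$. Summing gives $\lambda_t\le Ce^B/t$.
Therefore $W(M_j)\le Ce^{2B}\sum_{t=j}^n1/t$, and
\[
  M_j\le Ce^{\ell}\bigl(1+\log(n/j)\bigr).
\]
For large $\ell$, a key with $M_j>e^{(1+\delta)\ell}$ must have $j\le ne^{-2\ell}$.
Summing the same bound over these $j$ gives total mass $O(n\ell e^{-\ell})$.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{The kernel.} Set
\[
  L=(1-2\delta)\ell,\qquad m=\lceil ne^{-\delta\ell}\rceil,\qquad T=n-m,\qquad r_0=me^{-L}.
\]
Then $n/r_0\le e^{(1-\delta)\ell}$, and $r_0\ge e^{\delta\ell}$ because $n\ge e^\ell$.
Let $G(x)=\frac2L\sin^2(\pi x/L)$ on $[0,L]$ and $G=0$ elsewhere, and let $H=\cA G$.
For $0<r<m$, with $x=\log(m/r)$, define
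\[
  a(r)=\frac{TG(x)}r,\qquad
  U(r)=\int_r^m\frac{a(k)}k\,dk=\frac{TH(x)}r,\qquad
  N=(1-\rho)U+\rho a .
\]
Each of $a,U,N$ has integral $T$ and is at most $T/r_0\le e^{(1-\delta)\ell}$. Also $rU'=-a$.
The function $U$ is positive on $(0,m)$, constant on $(0,r_0)$, and vanishes to third order at $m$, so all logarithmic integrals below converge.

Choose $m=s_0>s_1>\dots>s_T=r_0$ with $\int_{s_i}^{s_{i-1}}a=1$, and put $k_i=\lceil s_{i-1}\rceil$.
Rank the first $m$ keys uniformly at random, and give key $j>m$ the rank $j$.
Set $K_{tt}=1$ for $t\le m$, and $K_{m+i,j}=1$ if key $j$ has rank at most $k_i$.
All other entries equal $\zeta=e^{-q\ell}$.
After multiplying $K$ by $e^{q\ell/2}$, which does not affect regret, the scores are bounded by $q\ell/2\le B$.
Everything below also holds with $\zeta=0$. Define the nonrandom quantities
\[
  \kappa=\sum_{t\le m}\log\sum_jK_{tj},\qquad
  F_0=-\kappa-\int a(r)\log r\,dr+\gamma\int U\log U .
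\]

\emph{Step 1: every prefix-consistent operator has $\E F(P)\ge F_0-O(n\ell^{-3})$.}
Extend $U$ by zero to $(0,n)$. Put $U_+=\max\{U,\ell^{-3}\}$ and $p=\gamma(1+\log U_+)$. Then
\[
  p_-:=\gamma(1-3\log\ell)\le p\le p_+:=\gamma\bigl(1+(1-\delta)\ell\bigr).
\]
If key $j$ has rank $r$, let $p_j=\int_{r-1}^rp$.
The tangent inequality $\phi(u)\ge pu-\gamma U_+$, averaged over each unit interval, gives
\begin{equation}
  F(P)\ge\sum_t\sum_jP_{tj}\Bigl(\log\frac{P_{tj}}{K_{tj}}+p_j\Bigr)-\gamma T-\gamma n\ell^{-3}.
  \label{eq:priced}
\end{equation}
We bound each row by Gibbs' inequality, $\sum_jx_j\log(x_j/z_j)\ge-\log\sum_jz_j$ for a probability vector $x$.
The first $m$ rows contribute at least $-\kappa+mp_-=-\kappa-O(n\ell^{-3})$.

For row $m+i$, condition on the first $m+i$ rows of $K$, which determine the output row.
By (S), each marked key has conditional mean price $\bar p(k_i)$, where $\bar p(k)=k^{-1}\int_0^kp$.
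The conditional expectation of the row's contribution is therefore at least
\[
  -\log\bigl(k_ie^{-\bar p(k_i)}+n\zeta e^{-p_-}\bigr).
\]
The ratio of the second summand to the first is at most $(n/r_0)\zeta e^{p_+-p_-}\le\ell^{3\gamma}e^{-q\delta\ell}$.
So the contribution is at least $g(k_i)-O(\ell^{-3})$, where $g(k)=\bar p(k)-\log k$.
Since $|g'(k)|\le C\ell/k$,
\[
  \Bigl|\sum_ig(k_i)-\int ag\Bigr|\le C\ell\sum_i\log\frac{k_i}{s_i}
  \le C\ell\Bigl(L+\frac T{r_0}\Bigr)=O(n\ell^{-3}).
\]
By Fubini's theorem, $\int a\bar p=\int pU\ge\gamma T+\gamma\int U\log U$.
Inserting these bounds in~\eqref{eq:priced} completes Step~1.

\emph{Step 2: for every ranking,}
\begin{equation}
  F(P^*)\le F_0-c_\gamma T+q\int N\log\frac NU+O(n\ell^{-3}).
  \label{eq:comparator}
\end{equation}
Let $V(r)=rU(r)^{-\gamma}$, so that $V(0+)=0$ and $V'=qNU^{-q}$.
Consider the continuous plan $Q^\circ(k,r)=a(k)V'(r)/V(k)$ on $0<r<k<m$.
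Its marginal in $k$ is $a$. Its marginal in $r$ is
\[
  V'(r)\int_r^m(-U')U^\gamma=V'(r)U(r)^q/q=N(r).
\]
Let row $m+i$ of $Q$ give the key of rank $r$ the $Q^\circ$-mass of the cell $(s_i,s_{i-1})\times(r-1,r)$.
This row sums to one and uses only marked keys.
Each entry is the mean of $Q^\circ/a$ under the probability measure $a(k)\,dk\,dr$ on its cell, and each resulting column mass is the mean of $N$ over a unit interval.
By convexity of $u\log u$, the entry costs of these $T$ rows, plus the penalty on their column masses, are at most
\begin{multline*}
  \int N\log V'-\int a\log V+\gamma\int N\log N\\
  =T\log q+q\int N\log\frac NU-\int a(r)\log r\,dr+\gamma\int a\log U .
\end{multline*}
Since $U-a=(rU)'$ and $rU\log U$ vanishes at both ends, $\int(U-a)\log U=-\int rU'=T$.
The last display is thus $F_0+\kappa-c_\gamma T+q\int N\log(N/U)$.

Use softmax in the first $m$ rows of $Q$. Their entry costs sum to $-\kappa$.
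Off the diagonal, row $t$ has weights at most $1/t$, so these rows add a mass $b_j\le1+\log(m/j)$ to key $j\le m$.
By convexity they raise the penalty by at most
\[
  \gamma\sum_{j\le m}b_j\bigl(1+\log(e^\ell+b_j)\bigr)\le\gamma\sum_{j\le m}b_j(1+\ell+b_j)=O(m\ell).
\]
This proves~\eqref{eq:comparator}.

\emph{Step 3: the remaining divergence.}
Let $\xi(s)=(1+s)\log(1+s)-s$. Then $0\le\xi(s)\le s^2$ for $s>-1$, and $\xi(s)\sim s^2/2$ as $s\to0$.
With $z=G/H-1$, and using $\int N=\int U$,
\[
  \int N\log\frac NU=T\int_0^\infty H\,\xi(\rho z)\,dx .
\]
We claim that $Hz^2=(G-H)^2/H\le CL^{-3}$ on $(0,L]$.
For $x\le1$ this follows from $H\ge cx^3L^{-3}$ and $G,H\le Cx^2L^{-3}$.
For $1\le x\le L$, put $d=1+\min\{x,L-x\}$. Since $|G'(x')|\le CL^{-3}\operatorname{dist}(x',\{0,L\})$,
\[
  |G-H|=|\cA G'|\le CdL^{-3},\qquad H\ge e^{-1}\int_{x-1}^xG\ge cd^2L^{-3},
\]
which proves the claim.
For $x>L$ we have $z=-1$, and $\int_L^\infty H=H(L)=O(L^{-3})$.

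At $x=\theta L$ with $\theta\in(0,1)$ fixed, $LH\to2\sin^2\pi\theta$ and $L^2(G-H)\to4\pi\sin\pi\theta\cos\pi\theta$.
So $z\to0$ and $L^3Hz^2\to8\pi^2\cos^2\pi\theta$. By dominated convergence,
\[
  L^2\int_0^\infty H\,\xi(\rho z)\,dx\longrightarrow\frac{\rho^2}2\int_0^18\pi^2\cos^2\pi\theta\,d\theta=2\pi^2\rho^2 .
\]
Finally $q\rho^2=\gamma\rho$ and $T=n-O(n\ell^{-3})$. The three steps give
\begin{equation}
  \frac1n\E\Reg(P)\ge c_\gamma-\frac{2\pi^2\gamma\rho+o(1)}{L^2},
  \label{eq:lower}
\end{equation}
and some ranking has regret at least this mean. This is the left side of~\eqref{eq:twosided}.
\end{proof}

\distancecor*
\begin{proof}
The upper bound follows from~\eqref{eq:regkl} and Theorem~\ref{thm:minimax}.
For the lower bound, use the random kernel above with $\ell=\log n$ and $\zeta=0$.
The first $m$ rows are forced and give each of the first $m$ keys mass one.
If we index the columns of the remaining rows by rank, those rows of $P^*$ do not depend on the ranking.
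By (S), the mean of those rows under any prefix-consistent operator is the plan $\hat P$ that is uniform on the marked keys.
By convexity, $\E\KL(P\|P^*)\ge\KL(\hat P\|P^*)$.

The power operator outputs $\hat P$, because the marked keys always have equal prefix masses.
By~\eqref{eq:lower}, $\Reg(\hat P)\ge c_\gamma n-O(n\ell^{-2})$.
Theorem~\ref{thm:upper} then gives $\KL(M^*\|\hat M)=O(n\ell^{-2})$ and $\hat M\le qM^*$.
For $0<x\le q$,
\[
  x\log x-x+1\le q(x-1-\log x),
\]
since both sides vanish to first order at $1$ and their second derivatives satisfy $1/x\le q/x^2$.
Taking $x=\hat M_j/M_j^*$ gives $\KL(\hat M\|M^*)\le q\KL(M^*\|\hat M)$.
By~\eqref{eq:regkl}, $\KL(\hat P\|P^*)\ge c_\gamma n-O(n\ell^{-2})$.
\end{proof}

\subsection{The fixed-point operator and row-local operators}

\fpprop*
\begin{proof}
Since $\sum_tP_{tj}\log M_{tj}\ge\int_0^{M_j}\log u\,du$, equation~\eqref{eq:fp} gives $F(P)\le\sum_t\log\lambda_t+\gamma n$.
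The first inequality of (D), followed by the log-sum inequality over $j$, gives
\[
  F(P^*)\ge\sum_t\log\lambda_t-qn\log\Bigl(\frac1n\sum_jZ_j^{1/q}\Bigr),
  \qquad Z_j=\sum_tP_{tj}M_{tj}^\gamma .
\]
The bound $Z_j\le M_j^q$ proves the first claim.

With $\Delta_j=\max_tP_{tj}$ we also have $Z_j\le\int_0^{M_j}(u+\Delta_j)^\gamma du\le(M_j+\Delta_j)^q/q$.
Hence $\Reg(P)\le c_\gamma n+q\sum_j\Delta_j$.
For scores bounded by $B$, the solution of~\eqref{eq:fp} satisfies $P_{tj}\le(e^{2B}/t)^{1-\rho}$~\cite[Thm.~5]{lian}.
So $\Delta_j\le(e^{2B}/j)^{1-\rho}$, and $\sum_{j\le n}j^{\rho-1}\le n^\rho/\rho$ finishes the proof.
\end{proof}

\begin{remark}
\label{rem:gap}
Let $\gamma=1$ and fix an integer $D\ge1$. Put $p_d=1/(2D)$ for $0\le d<D$, $p_D=\frac12$, and $C_d=p_0+\dots+p_d$.
Let $P_{tt}=1$ for $t\le D$ and $P_{t,t-d}=p_d$ for $t>D$.
Then $P$ solves~\eqref{eq:fp} for $K_{tj}=P_{tj}M_{tj}$, and $K_{t,t-d}=p_dC_d$ for $t>2D$.
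Both $P$ and the softmax plan $Q$ have column mass one outside $O(D)$ keys. So, as $n\to\infty$,
\[
  \frac{F(P)-F(Q)}n\longrightarrow\log\sum_dp_dC_d-\sum_dp_d\log C_d .
\]
As $D\to\infty$ this tends to $\log\frac58+\frac12(1+\log2)>0.376$, whereas $c_1=1-\log2<0.307$.
\end{remark}

\localprop*
\begin{proof}
Softmax minimizes the first sum in~\eqref{eq:objective}, and $0\le\sum_jM_j\log M_j\le n\log n$ for every plan. This proves the upper bound.

For the lower bound, let $d=\lceil\log n\rceil$ and $m=\lceil n/d\rceil$, with $n$ large.
Rank the first $m$ keys uniformly at random and call the $d$ keys of lowest rank \emph{hubs}.
The kernel has entries $0$ and $1$. Each row $t\le m$ sees only key $t$.
Each later row sees the hubs and one extra key, whose rank cycles through $d+1,\dots,m$.
Sending every later row to its extra key gives column masses $O(d)$, so $F(P^*)\le O(n\log d)$.

Given only the visible set of a row, its extra key is uniform among the $d+1$ members.
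Under a row-local operator, the total hub mass $Y$ therefore has $\E Y\ge(n-m)d/(d+1)=n-O(n/d)$.
Each row has entropy at most $\log(d+1)$, and $u\log u\ge-1/e$. By convexity,
\[
  \E F(P)\ge-n\log(d+1)+\gamma\,\E Y\log\frac{\E Y}d-\frac{\gamma m}e
  \ge\gamma n\log n-O(n\log\log n).\qedhere
\]
\end{proof}

\subsection{Finite iterations}

\iterprop*
\begin{proof}
Row $t$ of~\eqref{eq:iter} involves only rows up to $t$, which gives prefix consistency. On the support of $K$ write
\[
  X_{tj}=\lambda_tK_{tj}v_{tj},\qquad
  v_{tj}=(1-\rho)\int_0^1\bigl(Z_{t-1,j}+\theta\lambda_tK_{tj}\bigr)^{-\rho}d\theta .
\]
The scaling $v_{tj}$ is nonincreasing in each $\lambda_i$ and homogeneous of degree $-\rho$.
So $\log v_{tj}$ is $\rho$-Lipschitz for the metric $d(\lambda,\lambda')=\max_i|\log(\lambda_i/\lambda'_i)|$.
The update is $\lambda_t\mapsto1/\sum_jK_{tj}v_{tj}$, which is therefore a $\rho$-contraction.
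The normalizers $\lambda$ of the power operator are its fixed point. Hence
\[
  d(\lambda^{(k)},\lambda)\le q\rho^k\max_t|\log s_t(\lambda^{(0)})| .
\]
Row $t$ of $P^{(k)}$ is proportional to $K_{tj}v_{tj}(\lambda^{(k)})$, so $|\log(P^{(k)}_{tj}/P_{tj})|\le2\rho\,d(\lambda^{(k)},\lambda)$.

It remains to bound $s_t$ at $\lambda^{(0)}$. There $\bar K_{tj}=\lambda^{(0)}_tK_{tj}$ is the softmax plan, and
\[
  \bar K_{tj}Z_{tj}^{-\rho}/q\le X_{tj}\le\bar K_{tj}Z_{tj}^{-\rho}.
\]
From $\bar K_{tj}\le Z_{tj}\le n$ we get $n^{-\rho}/q\le s_t\le\sum_j\bar K_{tj}^{1-\rho}\le n^\rho$.
With bounded scores, $e^{-2B}/t\le\bar K_{tj}\le e^{2B}/t$.
Then $Z_{tj}\ge e^{-2B}(t-j+1)/t$, which gives $s_t\le qe^{4B}$.
Jensen's inequality and $\sum_jZ_{tj}=t$ give $s_t\ge(\sum_j\bar K_{tj}Z_{tj})^{-\rho}/q\ge e^{-2B}/q$.
So $|\log s_t|\le\log q+\min\{4B,\log n\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}
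\label{app:general}

\paragraph{Structure.}
On nested kernels, the bound of Lemma~\ref{lem:profile} is tight for the best profile.
A minimax theorem then exchanges the choice of kernel with the choice of profile on a finite grid, and compactness removes the grid.
Both proofs use the following consequence of (J) on $[0,u]$ and the choice $x=2u$ in~\eqref{eq:RW}:
\begin{equation}
  R_W(u)\ge u\log\frac{W(u)}{4u}-\bigl(\phi(2u)-\phi(u)\bigr)\qquad(u>0).
  \label{eq:coercive}
\end{equation}

\subsection{The minimax formula}

\generalthm*
\begin{proof}
Lemma~\ref{lem:profile} gives $\cR_\phi(n,\infty)\le\Pi(\phi)$ for all $n$.
Let $v=\liminf_n\cR_\phi(n,\infty)$. If $v=\infty$ there is nothing more to prove.
Otherwise it suffices to construct a profile with $R_W(u)\le\alpha+\beta u$ and $\alpha+\beta\le v$.

Fix $k\ge1$ and the grid $u_i=i2^{-k}$, $0\le i\le I=4^k$.
For $y\in\mathbb R^I$, let $W_y$ be the profile with $w=e^{y_i}$ on $(u_{i-1},u_i]$ and $w=1$ beyond $u_I$.
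Let $\mathcal N$ be the polytope of probability vectors $\nu$ on the grid with mean one, and put
\[
  J(\nu,y)=\sum_{i=0}^I\nu_iR_{W_y}(u_i)\ge0 .
\]

\emph{Step 1: $\inf_yJ(\nu,y)\le v$ if $\nu\in\mathcal N$ has positive rational entries.}
Choose $m$ such that $m_i=m\sum_{l\ge i}\nu_l$ and $n_i=2^{-k}m_i$ are integers for $1\le i\le I$.
Since $\nu$ has mean one, $\sum_in_i=m$.
A \emph{block} has $m$ randomly ranked keys and $m$ rows, arranged in phases $i=1,\dots,I$.
The $n_i$ rows of phase $i$ have entry $1$ on the keys of rank at most $m_i$ and $0$ elsewhere.
For $0\le i\le I$, exactly $m\nu_i$ keys are visible in the first $i$ phases and no others. Uniform attention gives each of them mass $u_i$.
By (S) and convexity, every prefix-consistent operator has expected cost on the block at least
\begin{equation}
  -\sum_in_i\log m_i+m\sum_i\nu_i\phi(u_i).
  \label{eq:blockonline}
\end{equation}

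By (D), the optimal cost of the block equals $\sum_t\log\lambda_t-\sum_j\Psi(Z_j)$ for some $\lambda$.
This expression is concave in $\log\lambda$ and symmetric in the rows of each phase.
So we may take $\lambda$ constant on phases, and write it as $e^{y_i}/m_i$ in phase $i$.
A key visible in exactly $i$ phases then has $Z_j=W_y(u_i)$.
Also $\sum_in_iy_i=m\sum_i\nu_i\int_0^{u_i}\log w$.
Subtracting the optimal cost from~\eqref{eq:blockonline} leaves exactly $mJ(\nu,y)$.

To respect the causal mask, cut the positions into $g=\lfloor n/m\rfloor$ consecutive groups of size $m$ and a remainder.
For $3\le s\le g$, the rows of group $s$ and the keys of group $s-1$ form an independent block.
Every other row $t$ sees one key: $t-m$ if the row is in group $2$, and $t$ otherwise.
These rows are forced and share no key with a block.
The expected regret is thus at least $(g-2)m\inf_yJ(\nu,y)$. Divide by $n$ and let $n\to\infty$.

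\emph{Step 2: one profile for the whole grid.}
The function $\nu\mapsto\inf_yJ(\nu,y)$ is finite and concave on $\mathcal N$.
It is therefore continuous on the relative interior, and its supremum is approached there.
The vectors of Step~1 are dense in the relative interior, so the supremum is at most $v$.

Now $J$ is linear in $\nu$. It is continuous and convex in $y$, because $\log W_y(u_i)$ is convex in $y$ for $i\ge1$ and $s\mapsto\Psi(e^s)$ is convex and nondecreasing.
As $\mathcal N$ is compact and convex, the minimax theorem~\cite{sion} gives $\inf_y\max_\nu J=\sup_\nu\inf_yJ\le v$.
Choose $y$ with $\max_\nu J(\nu,y)\le v+1/k$, and call its profile $W_k$, with derivative $w_k$.
Linear programming duality for the maximum over $\mathcal N$ gives $\alpha_k,\beta_k$ with
\begin{equation}
  R_{W_k}(u_i)\le\alpha_k+\beta_ku_i\quad(0\le i\le I),\qquad\alpha_k+\beta_k\le v+1/k .
  \label{eq:grid}
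\end{equation}

\emph{Step 3: the limit $k\to\infty$.}
At the grid points $0$ and $2$, \eqref{eq:grid} and $R_{W_k}\ge0$ give $\alpha_k\ge0$ and $\alpha_k+2\beta_k\ge0$.
With $\alpha_k+\beta_k\le v+1$, this confines $(\alpha_k,\beta_k)$ to a triangle.
Each dyadic $u>0$ lies on the grid for all large $k$, so $W_k(u)$ is bounded in $k$ by~\eqref{eq:coercive}.
Along a subsequence, $(\alpha_k,\beta_k)\to(\alpha,\beta)$ with $\alpha\ge0$ and $\alpha+\beta\le v$, and the measures $w_k(s)\,ds$ converge vaguely to a locally finite measure $\mu$ on $[0,\infty)$.
Let $w$ be the density of the absolutely continuous part of $\mu$, and $W(u)=\int_0^uw$.

Fix a dyadic $u>0$. Along a further subsequence, the restrictions of $w_k(s)\,ds$ to $[0,u]$ converge weakly to a finite measure $\mu_u$.
It agrees with $\mu$ on $[0,u)$, so its absolutely continuous part has density $w$.
Hence $W(u)\le\lim W_k(u)$, and $\Psi(W(u))\le\liminf\Psi(W_k(u))$.

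The relative entropy of Lebesgue measure on $[0,u]$ with respect to $\mu_u$ is $-\int_0^u\log w\in(-\infty,\infty]$.
Relative entropy is lower semicontinuous under weak convergence~\cite[Lemma~1.4.3]{dupuis}.
This applies after normalizing the measures, since (J) and~\eqref{eq:grid} keep $W_k(u)$ away from zero. So
\[
  -\int_0^u\log w\le\liminf_k\Bigl(-\int_0^u\log w_k\Bigr).
\]
With~\eqref{eq:grid} we obtain $R_W(u)\le\alpha+\beta u$.
In particular $\int_0^u\log w>-\infty$. Since also $\log w\le w$, the function $W$ is a profile.
The inequality extends to all $u>0$ by continuity, and it holds at $0$ because $R_W(0)=0\le\alpha$.
\end{proof}

\subsection{The finiteness criterion}

\finitethm*
\begin{proof}
Let $D$ be the supremum, and suppose first that $D<\infty$.
A continuous convex function on $[0,\infty)$ is locally absolutely continuous, so $w=e^{\phi'}$ defines a profile with $\int_0^u\log w=\phi(u)$.
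Then $R_W=\Psi\circ W$ is nondecreasing. Since $W(u)\le ue^{\phi'(u)}$,
\[
  R_W(u)\le\sup_{x\ge0}\Bigl\{x\log\frac ux+x\phi'(u)-\phi(x)\Bigr\}
  \le\frac ue+u\phi'(u)-\phi(u).
\]
For $1\le s\le u$, repeated doubling gives $\phi'(u)-\phi'(s)\le D(1+\log_2(u/s))$. So for $u\ge1$,
\[
  u\phi'(u)-\phi(u)=\int_0^u\bigl(\phi'(u)-\phi'(s)\bigr)ds
  \le\phi'(1)-\phi(1)+D\int_0^u\Bigl(1+\log_2\frac us\Bigr)ds=O(u).
\]
Thus $R_W$ has an affine upper bound, and $\Pi(\phi)<\infty$.

Conversely, suppose that $R_W(u)\le\alpha+\beta u$ for some profile.
Apply (J) on $[0,u]$ and on $[u,5u]$, and take $x=4u$ in $\Psi(W(5u))$. This gives
\[
  R_W(5u)\ge\phi(5u)-\phi(4u)-u\log\frac{W(u)}u .
\]
Adding~\eqref{eq:coercive} cancels $W$. By convexity of $\phi$,
\[
  2\alpha+6\beta u\ge R_W(u)+R_W(5u)\ge u\bigl(\phi'(4u)-\phi'(2u)-\log4\bigr).
\]
Dividing by $u\ge\frac12$ shows that $D<\infty$.
\end{proof}

\end{document}
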